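# On finding the maximum edge biclique in a semirandom bipartite graph: exact polynomial time without a size threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge biclique problem is NP-hard, yet Shaham, Yu and Li observed that growing small seeds solves it quickly on planted and real data. Their guarantee concerns a different objective, and only bicliques that contain a constant fraction of the rows. We prove that the edge objective itself can be optimized exactly in a broad semirandom model, whatever the size and shape of the optimum.

The model starts from any bipartite graph whose induced co-matchings have bounded order, such as any union of bicliques in which each vertex is used a bounded number of times. Every other edge is added independently with a fixed probability below one. An adversary then deletes any of the added edges. Our deterministic algorithm is correct on all graphs, and with high probability it runs in polynomial time in this model.

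Under the planted clique conjecture, the result fails once the objective is multiplied by any positive power of the smaller side. We also solve the problem on arbitrary graphs in time $2^{O(\sqrt k)}n^{O(1)}$, where $k$ is the optimal number of edges.

**Keywords**—*Maximum edge biclique; Semirandom graphs; Smoothed analysis; Discriminating sets; Graph mining*

## 1 Introduction.

A group of customers who all buy the same products, or a group of documents that all use the same words, is a biclique in a bipartite graph. Its number of edges measures how much of the data it explains.

We identify a bipartite graph with its edge set $G\subseteq U\times V$, and put $n=|U|+|V|$. The vertices of $U$ are *rows*, those of $V$ are *columns*, and the pairs outside $G$ are *zeros*. Input graphs are assumed to have at least one edge.

**DEFINITION 1.** *A biclique of $G$ is a pair $(I,J)$ with $I\times J\subseteq G$. It is a maximum edge biclique if $|I||J|$ attains its largest possible value, denoted $\mathrm{opt}(G)$.*

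Computing $\mathrm{opt}(G)$ is NP-hard [25]. Nevertheless, Shaham, Yu and Li [28] found optimal bicliques quickly by drawing a few rows as a seed and taking their common neighbors. Their analysis treats the rank $|I|\gamma^{-|J|}$, for a fixed $\gamma<1$, and needs $I$ to be a constant fraction of $U$. It leaves the objective $|I||J|$ without a guarantee, and they name small bicliques as future work.

A guarantee for all sizes may seem out of reach, since planted bicliques with sides well below $\sqrt n$ are believed to be undetectable. The edge objective, however, has a special feature: any $s$ rows have at most $\mathrm{opt}(G)/s$ common neighbors. A seed of $s$ rows and $s$ columns therefore confines the optimum to a window of $2\,\mathrm{opt}(G)/s$ vertices. The optimum has spectral norm $\sqrt{\mathrm{opt}(G)}$, while random noise on that many vertices has norm $O(\sqrt{\mathrm{opt}(G)/s})$. A biclique can be hidden in noise, but this suggests that an *optimal* one cannot.

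We prove this in a model with many overlapping planted bicliques and an adversary.

**DEFINITION 2.** *A co-matching of order $m$ in a graph $F$ consists of rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$ such that $(i_x,j_y)\in F$ exactly when $x\ne y$. The graph $F$ has breadth at most $r$ if it has no co-matching of order $r+1$.*

Examples of bounded breadth include:

1. The empty graph, or a single biclique of any dimensions ($r=1$).
2. A union of any number of bicliques, with each vertex in at most $u$ of them ($r=\binom{2u}{u}$). This is Bollobás's set-pair inequality [6], applied to the sets of bicliques containing $i_x$ and $j_x$.
3. Chordal bipartite graphs, including convex ones ($r=2$, since a co-matching of order three is an induced 6-cycle).
4. Graphs without $K_{u,u}$ ($r=2u-1$). This covers bounded degree and bounded arboricity.

**DEFINITION 3.** *Fix a graph $F\subseteq U\times V$ and $0<\varepsilon\le 1/2$. Let $Z$ contain each pair outside $F$ independently with probability $\varepsilon$. A graph $G$ is admissible if $F\subseteq G$ and $G\cap Z=\emptyset$.*

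Equivalently, noise edges are added to $F$ with probability $1-\varepsilon$, and an adversary who sees the outcome deletes any of them.

**THEOREM 1.1.** *There is a deterministic algorithm that, given only a bipartite graph $G$, lists all its maximum edge bicliques and has the following property. Let $F$ have breadth at most $r$, where $r\ge1$, and let $0<\varepsilon\le1/2$ and $0<\phi<1$. With probability at least $1-\phi$ over $Z$, the run-time on every admissible $G$ is at most $(n/\phi)^K$, where $K=(r/\varepsilon)^{O(1)}$.*

Nothing is assumed about the size, shape or uniqueness of the optimum. It may combine parts of several planted bicliques with noise edges. The theorem does not promise to recover planted bicliques that are not optimal.

Section 2 discusses earlier work. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 gives two conditional limits on extending it, and Section 5 concludes.

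## 2 Related Work.

On general graphs, the problem has no polynomial-time $n^{1-\eta}$-approximation for any $\eta>0$, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [20]. Positive results fall into three groups: (i) restricted graphs and parameters; (ii) sampling; and (iii) random and planted models.

The first group covers bounded degree [1], bounded arboricity [12], chordal bipartite graphs [17] and convex graphs [23]. All of these have bounded breadth, which implies polynomially many maximal bicliques [26]. Theorem 1.1 includes them as the case $G=F$. It remains valid under dense noise, where the number of maximal bicliques can be superpolynomial. In terms of $k=\mathrm{opt}(G)$, the best bound we know of is $O(k^{2.5}k^{\sqrt k}n)$, due to Feng et al. [14] (see also [18]). Theorem 3.1 removes the factor $\log k$ from its exponent.

The second group includes the discriminating sets of Procopiuc et al. [27], which underlie [28], and the method of Mishra, Ron and Swaminathan [21] for nearly complete subgraphs. Their polynomial bounds require the solution to occupy a substantial fraction of the graph.

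The third group is the closest to our result. Dawande et al. [11] studied bicliques in uniformly random graphs. Alon, Krivelevich and Sudakov [2] found planted cliques of size $\Omega(\sqrt n)$. Feige and Krauthgamer [13] did so against the kind of monotone adversary used here, which goes back to Blum and Spencer [5]. Ames and Vavasis [3] found the maximum edge biclique by nuclear norm minimization when a single biclique with sides of order at least $\sqrt n$ is planted in a random graph.

Later work treats other planted bipartite graphs [19], several dense blocks [24], and small clusters under suitable noise levels [22]. These recovery theorems all require the planted object to be large compared with the noise. List-recovery algorithms [4, 8] allow arbitrary edges away from a planted clique, a model incomparable with ours, and need size above $\sqrt n$. We know of no earlier exact algorithm without a size condition, even for one planted biclique and a monotone adversary.

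We borrow several ideas. Guessing a few vertices to gain a constant factor over the spectral threshold comes from [2], and the use of the nuclear norm comes from [3]. Our distributions on tuples are in the style of Sherali and Adams [29], and conditioning such a distribution on a seed appears in [8]. The count of essential indices in Theorem 3.3 is the standard sampling lemma argument [15].

## 3 Finding Maximum Biclique.

Subsection 3.1 describes the Seed, Filter and Refine (SFR) algorithm. A run of SFR makes five kinds of checks, and gives up if one fails. Subsection 3.2 proves that every answer is correct and that, with high probability, no check fails in the model. Subsection 3.3 bounds the run-time and removes the parameters.

For a set or tuple $S$ on one side, $N_G(S)$ is its set of *common* neighbors. The *distance* between two sets is the size of their symmetric difference. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for its dual, the nuclear norm.

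### 3.1 The SFR Algorithm.

A run receives integers $r\ge1$, $1/\varepsilon\ge2$ and $L\ge\ln n$. It uses the constants

$$
c=\frac{13r^2}{\varepsilon},\quad
\delta=\frac1{3000c^3},\quad
t=\frac r{\delta^2},\quad
\lambda=\frac{192t}{\varepsilon^2\delta},\quad
\Lambda=\frac{t\lambda}{\delta},\quad
s=\frac{800t^2}{\varepsilon^2\delta^2}.
$$

The run tries dimensions $a\ge b$ in decreasing order of $ab$. A *solution* for $(a,b)$ is a set $J$ of $b$ columns with $|N_G(J)|\ge a$. To *test* a set is to record it if it is a solution. Define

$$
\begin{aligned}
\mathrm{Rows}(T,D)&=\{\text{rows with at most }D\text{ zeros in the column set }T\},\\
\mathrm{Cols}(S)&=\{\text{columns with at least }a\text{ neighbors in the row set }S\}.
\end{aligned}
$$

---

**Algorithm 1**: one run of SFR.

**Input:** $G$ and the integers $r$, $1/\varepsilon$, $L$.
**Output:** All maximum edge bicliques, unless a check fails.

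```
1: for k = |U||V| down to 1 do
2:    for G and its transpose, and all n ≥ a ≥ b with ab = k, do
3:       if b < s then test every set of b columns;
4:       else if a < ΛL then test the column set of every maximal biclique;
5:       else foreach set P0 of s rows and set Q0 of s columns do
6:          A ← N_G(Q0);  B ← N_G(P0);
7:          foreach set J_P returned by Filter(A, B) do
8:             if b < ΛL then Complete(J_P) else Refine(J_P, 22δb);
9:    if solutions were recorded then return their bicliques;
```

---

The run has five stages.

**(i) Small cases (lines 3–4).** These are solved by enumeration. Line 4 uses Theorem 3.1.

**(ii) Seeding (lines 5–6).** The two seeds determine a window $A\times B$.

**(iii) Filter$(A,B)$.** Let $\mathcal P$ be the set of distributions of a tuple $(i_0,i_1,\dots,i_t,j)\in A^{t+1}\times B$ with the following properties, where $P=(i_1,\dots,i_t)$:

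- (P1) The distribution is invariant under permutations of $i_0,\dots,i_t$, and all pairs $(i_x,j)$ lie in $G$.
- (P2) Conditionally on $(P,j)$, every value of $i_0$ has probability at most $1/a$.

These are linear constraints, so $\mathcal P$ is a polytope. If it is empty, return nothing. Otherwise, let $\mathcal D$ consist of the pairs $(h,Y)$, with $h:A^t\times B\to[0,1]$ and $Y\in\mathbb R^{A\times B}$, such that

$$
\sum_{j\in B}h(P,j)\le(1+2\delta)b+\delta\Lambda L\quad\text{for all }P,
\qquad \|Y\|\le\delta\sqrt{ab}.
\tag{1}
$$

Find a point of $\mathcal D$ that maximizes, up to an additive $\delta$, the concave function

$$
g(h,Y)=\min_{z\in\mathcal P}\ \mathbb E_z\big[h(P,j)+Y_{i_0j}\big].
$$

**Check 1:** $g(h,Y)\ge1-3\delta$. Return the sets $J_P=\{j:h(P,j)\ge1/2\}$ for all $P\in A^t$.

**(iv) Complete$(J_P)$.** For each $J_0\subseteq J_P$ with $|J_0|\ge(1-8\delta)b$, form $T=\mathrm{Cols}(N_G(J_0))$. **Check 2:** $|T|\le2b+cL$. Test all subsets of $T$.

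**(v) Refine$(J_0,d)$.** This procedure looks for all solutions within distance $d$ of $J_0$.

1. Put $T_0=\mathrm{Cols}(\mathrm{Rows}(J_0,d))$. If $|J_0|<b-d$ or $|T_0|<b$, return. **Check 3:** $|T_0|\le b+29c^2d$.

2. If $d<120cL$, do the following and return. Compute a minimum vertex cover of the bipartite graph of zeros in $\mathrm{Rows}(T_0,|T_0|-b)\times T_0$. **Check 4:** the cover has at most $3500c^4L$ vertices. Test the column sets of all maximal bicliques of this submatrix.

3. Build a tree whose nodes carry column sets. The root carries $T_0$ and has weight one. At a node carrying $T$, put $D=|T|-b$. The node is a leaf if $D\le d/10$ or $|\mathrm{Rows}(T,D)|<a$. Otherwise put
$$
\Gamma=\mathrm{Rows}(T,D)\setminus\mathrm{Rows}\big(T,D/(4c)\big).
$$
**Check 5:** $a-|\mathrm{Rows}(T,D/(4c))|>\rho|\Gamma|$, where $\rho=1/(22c)$. This forces $\Gamma\ne\emptyset$. Create a child carrying $T\cap N_G(i)$ for each $i\in\Gamma$, and divide the node's weight equally among the children.

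   Each step lowers $D$ by more than $D/(4c)$, so the depth is at most $q=\lceil4c\ln(290c^2)\rceil$.

4. Call a leaf *popular* if the leaves within distance $d/5$ of it have total weight at least $\rho^q$. Greedily choose a maximal family of popular leaves with pairwise distances above $2d/5$. Call Refine$(T,d/2)$ for each chosen leaf $T$.

REMARK 1. Theorem 1.1 applies whenever the pairs outside $F$ appear independently with arbitrary, unknown probabilities $p_{ij}\le1-\varepsilon$, since such a graph can be coupled to avoid $Z$. This includes the planted Erdős–Rényi instances of [28].

REMARK 2. The second model of [28] prescribes the row degrees and draws the neighbors uniformly. It is covered when all degrees are at most $(1-2\varepsilon)|V|$ and $|V|\ge\varepsilon^{-2}\ln n$. Mark every pair independently with probability $\varepsilon$, and let $Z$ be the marked pairs outside $F$. By Hoeffding's inequality, with probability at least $1-1/n$ every row has enough unmarked pairs to draw its neighbors from.

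REMARK 3. Taking $F=\emptyset$ gives a smoothed analysis. If each edge of an arbitrary graph is lost independently with a fixed probability $\varepsilon$, the resulting instance is solved in polynomial time with high probability.

### 3.2 Optimality of the Algorithm.

We begin with two results that hold for all graphs. The first grows a seed on both sides at once.

**THEOREM 3.1.** *If $k=\mathrm{opt}(G)$, all maximal bicliques of $G$ with nonempty sides can be listed in time $e^{4\sqrt k}n^{O(1)}$.*

*Proof.* Let $m_x$ count the bicliques with exactly $x$ rows and $x$ columns, so that $m_1\le n^2$. Any $x$ vertices on one side have at most $k/x$ common neighbors. Such a biclique can therefore be extended by one row and one column in at most $(k/x)^2$ ways. Each extended biclique arises in $(x+1)^2$ ways. Hence $m_{x+1}\le m_xk^2/x^4$, and

$$
m_{x+1}\le n^2\left(\frac{(\sqrt k)^x}{x!}\right)^4\le n^2e^{4\sqrt k}.
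$$

List these square bicliques level by level, discarding duplicates. The smaller side of a maximal biclique is a side of a square biclique, and the other side is its common neighborhood. $\square$

**THEOREM 3.2.** *On any graph, a run that does not give up returns exactly the maximum edge bicliques. Moreover, whenever a run examines a pair $(a,b)$,*

$$
\mathrm{opt}(G)\le ab.
\tag{2}
$$

*Proof.* We show that if (2) holds and no check fails, every solution for $(a,b)$ is tested. Both assertions then follow by downward induction on $ab$.

Let $J$ be a solution and $I=N_G(J)$. By (2), $|I|=a$ and $(I,J)$ is maximal. This settles lines 3 and 4. In the remaining case, consider seeds $P_0\subseteq I$ and $Q_0\subseteq J$, so that $I\subseteq A$ and $J\subseteq B$.

*Filter.* Draw $i_0,\dots,i_t$ uniformly from $I$ and $j$ uniformly from $J$, all independently. This distribution lies in $\mathcal P$, and it gives $\mathbb E\,Y_{i_0j}\le\|Y\|/\sqrt{ab}\le\delta$. By Check 1, some $P$ satisfies $\sum_{j\in J}h(P,j)\ge(1-4\delta)b$. Together with (1), this yields

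$$
|J\setminus J_P|\le8\delta b,\qquad |J_P\setminus J|\le12\delta b+2\delta\Lambda L.
\tag{3}
$$

*Complete.* If $b<\Lambda L$, the set $J_0=J\cap J_P$ is examined. Since $I\subseteq N_G(J_0)$, we have $J\subseteq\mathrm{Cols}(N_G(J_0))$, and $J$ is tested.

*Refine.* If $b\ge\Lambda L$, then (3) puts $J$ within distance $22\delta b$ of $J_P$. Consider any call Refine$(J_0,d)$ with $J$ within distance $d$ of $J_0$. Then $|J_0|\ge b-d$, $I\subseteq\mathrm{Rows}(J_0,d)$ and $J\subseteq T_0$. If step 2 applies, $(I,J)$ is a maximal biclique of the submatrix considered there, and $J$ is tested.

Otherwise, take a node with $T\supseteq J$ and $D>d/10$. We have $I\subseteq\mathrm{Rows}(T,D)$, so the node is not a leaf. By Check 5, more than a $\rho$ fraction of $\Gamma$ lies in $I$, and the corresponding children still contain $J$.

The leaves containing $J$ therefore have total weight at least $\rho^q$. They all lie within distance $d/10$ of $J$, so they are all popular. By maximality of the chosen family, one of its members is within distance $d/10+2d/5=d/2$ of $J$. Induction on the depth of the recursion finishes the proof. $\square$

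It remains to show that the checks pass in the model. We use three standard facts.

- **Contraction** [7, Theorem 11.6]. Let $\sigma_e$ be independent uniform signs, let $\mathcal X$ be a bounded set of vectors, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Then $\mathbb E\sup_{X\in\mathcal X}\sum_e\sigma_e\varphi(X_e)\le\mathbb E\sup_{X\in\mathcal X}\sum_e\sigma_eX_e$.
- **Concentration** [7, Theorem 6.10]. Let $\xi$ be a convex function of independent $[0,1]$-valued variables, with Euclidean Lipschitz constant $\ell$. Then $\Pr[\xi>\mathbb E\xi+u]\le e^{-u^2/(2\ell^2)}$ for $u>0$.
- **Gaussian matrices** [10, Theorem II.13]. A $k_1\times k_2$ standard Gaussian matrix has expected norm at most $\sqrt{k_1}+\sqrt{k_2}$. By Jensen's inequality, a matrix with independent uniform signs in prescribed positions, and 0 elsewhere, then has expected norm at most $\sqrt{\pi/2}\,(\sqrt{k_1}+\sqrt{k_2})<2\sqrt{k_1+k_2}$.

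The adversary controls which windows the seeds produce, so we need estimates for all submatrices at once. A plain spectral estimate loses a factor $\sqrt L$, which a constant-size seed cannot recover. Property (Z2) avoids this loss by truncating the entries.

**DEFINITION 4.** *The set $Z$ is typical if the following hold for all nonempty $S\subseteq U$ and $T\subseteq V$, where $k=|S|+|T|$ and $\Omega=(S\times T)\setminus F$.*

- *(Z1) $|Z\cap\Omega|\ge\frac\varepsilon2|\Omega|-3kL$.*
- *(Z2) For every $\tau>0$ and every nonnegative $S\times T$ matrix $X$ that vanishes on $Z$,*
$$
\sum_{e\in\Omega}\min(X_e,\tau)\le\frac4\varepsilon\sqrt k\,\|X\|_*+\frac{24}{\varepsilon^2}\,\tau kL.
$$

**LEMMA 3.1.** *For every $F$, the set $Z$ is typical with probability at least $1-e^{-L}$.*

*Proof.* Fix $S$ and $T$. Since $\mathbb E\,e^{-|Z\cap\Omega|}\le e^{-\varepsilon|\Omega|/2}$, Markov's inequality shows that (Z1) fails with probability at most $e^{-3kL}$.

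For (Z2), scaling reduces all values of $\tau$ to $\tau=1$. Put $m=24kL/\varepsilon^2$ and $\Phi(X)=\sum_{e\in\Omega}\min(X_e,1)$. Let $Z_e$ be the indicator of $e\in Z$, and define

$$
\mathcal X=\Big\{X\ge0:\ \Phi(X)\le m,\ \|X\|_*\le\frac{\varepsilon m}{4\sqrt k}\Big\},
\qquad
\xi=\sup_{X\in\mathcal X}\sum_{e\in\Omega}(\varepsilon-Z_e)\min(X_e,1).
$$

The set $\mathcal X$ does not depend on $Z$.

Suppose that $X$ violates (Z2). Then $\Phi(X)>m$, so $\Phi(\alpha X)=m$ for some $\alpha\in(0,1)$. By concavity,

$$
m\ge\alpha\Phi(X)\ge\frac4\varepsilon\sqrt k\,\|\alpha X\|_*.
$$

Thus $\alpha X\in\mathcal X$. This matrix vanishes on $Z$, so $\xi\ge\varepsilon m$.

We now bound $\mathbb E\xi$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, replacing $\varepsilon-Z_e$ by $Z'_e-Z_e$ does not decrease the expected supremum. Conditionally on the positions where $Z$ and $Z'$ differ, the differences there are independent uniform signs. Contraction, norm duality and the bound for sign matrices give

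$$
\mathbb E\xi<2\sqrt k\cdot\frac{\varepsilon m}{4\sqrt k}=\frac{\varepsilon m}2.
$$

For $X\in\mathcal X$ we have $\sum_{e\in\Omega}\min(X_e,1)^2\le m$. Hence $\xi$ is a convex, $\sqrt m$-Lipschitz function of the $Z_e$. Concentration gives $\Pr[\xi\ge\varepsilon m]\le e^{-\varepsilon^2m/8}=e^{-3kL}$.

There are at most $n^k\le e^{kL}$ pairs $(S,T)$ of total size $k$. The overall failure probability is at most $2\sum_{k\ge2}e^{-2kL}\le e^{-L}$. ■

For the rest of this subsection, $F$ has breadth at most $r$, $Z$ is typical, and $G$ is admissible. These assumptions are symmetric in rows and columns.

Let $\nu$ be a probability distribution on the edges of $G$, viewed as a matrix, with row and column marginals $\nu_i$ and $\nu_j$. For $\theta>0$, call an edge $(i,j)$ *$\theta$-light* if $\nu_{ij}\le\theta\min(\nu_i,\nu_j)$.

**LEMMA 3.2.** *If at most $M$ vertices have positive marginal, the $\theta$-light edges outside $F$ have total mass at most*

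$$
\frac{20}\varepsilon\sqrt M\,\|\nu\|_*+\frac{192}{\varepsilon^2}\,\theta L.
$$

*Proof.* Order these vertices by their marginals $w_1\ge w_2\ge\cdots$, which sum to 2. Give an edge of positive mass the level $x\ge0$ if its later endpoint has position in $(2^x,2^{x+1}]$. Only levels with $2^x<M$ occur.

A light edge of level $x$ has mass at most $\tau_x=\theta w_{2^x}$. Apply (Z2), with $\tau=\tau_x$, to the restriction of $\nu$ to the vertices in positions at most $2^{x+1}$. Restriction does not increase the nuclear norm. The light edges of level $x$ outside $F$ therefore have mass at most

$$
\frac4\varepsilon\,2^{(x+1)/2}\|\nu\|_*+\frac{48}{\varepsilon^2}\,\theta L\,2^xw_{2^x}.
$$

Sum over the levels, using $\sum_x2^{(x+1)/2}\le5\sqrt M$ and $\sum_x2^xw_{2^x}\le2\sum_yw_y=4$. ■

Bounded breadth supplies discriminating sets of constant size in $F$:

$$
\text{every set }S\text{ on one side has a subset }S'\text{ with }|S'|\le r\text{ and }N_F(S')=N_F(S).
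\tag{4}
$$

Indeed, take $S'$ minimal with $N_F(S')=N_F(S)$. Each member of $S'$ has a non-neighbor that is adjacent to all the other members, and these pairs form a co-matching. The next lemma carries a weak form of (4) over to $G$.

**LEMMA 3.3.** *Suppose that every row of $S$ has at most $D$ zeros in the column set $T$. Deleting at most $cL$ rows from $S$ and at most $c(D+L)$ columns from $T$ then leaves a biclique of $G$. Consequently, if (2) holds and $|T|>c(D+L)$, then*

$$
|\mathrm{Rows}(T,D)|\le cL+\frac{ab}{|T|-c(D+L)}.
\tag{5}
$$

*The same statements hold with rows and columns exchanged.*

*Proof.* Put $\ell=\lceil4(D+3L)/\varepsilon\rceil$. Let $S_1$ consist of the rows of $S$ with at least $r\ell$ non-neighbors in $T$ *in the graph $F$*.

Suppose $S_1\ne\emptyset$. We remove columns from $T$ in $\ell$ rounds, at most $r$ per round. At the start of a round, each row of $S_1$ still has an $F$-non-neighbor among the remaining columns. By (4), some set of at most $r$ remaining columns contains an $F$-non-neighbor of every row of $S_1$. Remove that set.

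Let $T_1$ be the set of all removed columns. Then $|T_1|\le r\ell$, and every row of $S_1$ has at least $\ell$ $F$-non-neighbors in $T_1$. Pairs of $Z$ are zeros of $G$, so (Z1) gives

$$
D|S_1|\ge\frac\varepsilon2\,\ell|S_1|-3L(|S_1|+r\ell).
$$

Since $D+3L\le\varepsilon\ell/4$, we get $|S_1|\le12rL/\varepsilon\le cL$.

Now return to the original $T$. By (4), $N_F(S\setminus S_1)$ is the common neighborhood of at most $r$ rows of $S\setminus S_1$. Each of them misses fewer than $r\ell$ columns of $T$. So at most $r^2\ell\le c(D+L)$ columns of $T$ lie outside $N_F(S\setminus S_1)$. Deleting these columns and the rows $S_1$ leaves a biclique of $F$, and hence of $G$. Under (2) it has at most $ab$ edges, which gives (5). ■

**THEOREM 3.3.** *If $F$ has breadth at most $r$, $Z$ is typical and $G$ is admissible, then no check fails.*

*Proof.* Inequality (2) holds throughout, by Theorem 3.2. Checks are made only when $a\ge\Lambda L$. We repeatedly use $a\ge b$ and the inequality $1/(1-x)\le1+2x$ for $0\le x\le1/2$.

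*Check 1.* By the minimax theorem, it suffices to find for each $z\in\mathcal P$ a point $(h,Y)\in\mathcal D$ with

$$
\mathbb E_z\big[h(P,j)+Y_{i_0j}\big]\ge1-2\delta.
\tag{6}
$$

The maximum of $g$ is then at least $1-2\delta$, and the computed value is at least $1-3\delta$. This use of minimax is the reason the algorithm need not know $F$.

Fix $z$. Call an index $x\in\{0,\dots,t\}$ *essential* if some column is $F$-adjacent to every $i_y$ with $y\ne x$, but not to $i_x$. The essential indices give a co-matching, so there are at most $r$ of them. By (P1), index 0 is essential with probability at most $r/(t+1)\le\delta^2$.

Call $P$ *good* if it has positive probability and, given $P$, index 0 is essential with probability at most $\delta$. By Markov's inequality, $P$ is good with probability at least $1-\delta$. For good $P$, property (P2) shows that at least $(1-\delta)a$ rows are $F$-adjacent to all of $N_F(P)$. Since $F\subseteq G$, inequality (2) gives

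$$
|N_F(P)|\le\frac b{1-\delta}\le(1+2\delta)b.
$$

Let $\nu$ be the distribution of $(i_0,j)$, which is also that of every $(i_x,j)$. Put $\theta=1/(\lambda L)$ and $H(i)=\{j:\nu_{ij}>\theta\nu_i\}$. Then $|H(i)|\le\lambda L$. By (P2), $\nu_{ij}\le\nu_j/a\le\theta\nu_j$. Thus every edge $(i,j)$ with $j\notin H(i)$ is $\theta$-light.

For good $P$, let $h(P,\cdot)$ be the indicator of

$$
B\cap\big(N_F(P)\cup H(i_1)\cup\dots\cup H(i_t)\big).
$$

For all other $P$, let it vanish. This satisfies (1), because $t\lambda=\delta\Lambda$.

If $P$ is good and $h(P,j)=0$, one of the $t$ edges $(i_x,j)$ is light and outside $F$. By (2), $|A|+|B|\le2ab/s$. Lemma 3.2 now gives

$$
\mathbb E_z\,h(P,j)\ \ge\ 1-\delta-t\left(\frac{20}\varepsilon\sqrt{\frac{2ab}s}\,\|\nu\|_*+\frac{192}{\varepsilon^2\lambda}\right)
=1-2\delta-\delta\sqrt{ab}\,\|\nu\|_*.
$$

By norm duality, some $Y$ with $\|Y\|\le\delta\sqrt{ab}$ has $\mathbb E_z\,Y_{i_0j}=\delta\sqrt{ab}\,\|\nu\|_*$. This proves (6).

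*Check 2.* Let $S=N_G(J_0)$. By (2), $|S|\le a/(1-8\delta)\le(1+16\delta)a$. If $|S|<a$, then $T$ is empty. Otherwise, each column of $T$ has at most $16\delta a$ zeros in $S$. Since $L\le a/\Lambda$, we have $c(16\delta a+L)\le a/2$. The transposed form of (5) gives $|T|\le cL+2b$.

*Check 3.* Every call of Refine has $L\le d\le22\delta b$, and so $c^3d\le b/136$. Let $S=\mathrm{Rows}(J_0,d)$. Since $|J_0|\ge b-d$, inequality (5) gives

$$
|S|\le cL+\frac{ab}{b-3cd}\le a+D',\qquad\text{where }D'=\frac{7cda}b\ge L.
$$

The check is made only when $T_0\ne\emptyset$, so $|S|\ge a$. Each column of $T_0$ has at most $D'$ zeros in $S$. The transposed form of (5) gives

$$
|T_0|\le cL+\frac{ab}{a-2cD'}=cL+\frac b{1-14c^2d/b}\le b+29c^2d.
$$

*Check 4.* Here $D=|T_0|-b\le3480c^3L$. The vertices deleted in Lemma 3.3 cover all zeros of the submatrix. There are at most $cL+c(D+L)\le3500c^4L$ of them.

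*Check 5.* Here $12cL\le d/10<D\le29c^2d\le b/(4c)$. Two applications of (5) give

$$
|\mathrm{Rows}(T,D)|\le cL+\frac{ab}{b-2cD}\le a+\frac{5cDa}b
$$

and

$$
\big|\mathrm{Rows}(T,D/(4c))\big|\le cL+\frac{ab}{b+D/2}\le\frac D{12}+a-\frac{Da}{3b}\le a-\frac{Da}{4b}.
$$

Put $x=a-|\mathrm{Rows}(T,D/(4c))|$. Then $x\ge Da/(4b)>0$, and $|\Gamma|\le x+5cDa/b\le(1+20c)x<x/\rho$. $\square$

### 3.3 Run-time.

We first show that, on any input, a run answers or gives up within $e^{K_1L}$ steps, where $K_1=(r/\varepsilon)^{O(1)}$. Recall that $n\le e^L$.

- Line 3 takes time $n^{s+O(1)}$. Line 4 takes time $e^{4\Lambda L}n^{O(1)}$, by (2) and Theorem 3.
- There are at most $n^{2s}$ windows. In each, $g$ is concave and 2-Lipschitz, and is evaluated by a linear program of size $n^{O(t)}$. Membership in the bounded convex set $\mathcal D$ can be decided in time $n^{O(t)}$. The set contains a ball of radius $\min(\delta,1/(2n))$ around the point $h\equiv1/(2n)$, $Y=0$. The ellipsoid method [16, Chapter 4] thus finds the required point in time $n^{O(t)}$. Filter returns at most $n^t$ sets.
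- In Complete, (1) gives $|J_P|\le3\Lambda L$, and Check 2 gives $|T|\le3\Lambda L$. Each call takes time $2^{6\Lambda L}n^{O(1)}$.
- In step 2 of Refine, a maximal biclique is determined by its intersection $X$ with the vertex cover. Its other vertices are exactly those outside the cover that have no zero to $X$. By Check 4, the enumeration takes time $2^{3500c^4L}n^{O(1)}$.
- Steps 3 and 4 take time $n^{O(q)}$. The balls of radius $d/5$ around the chosen leaves are disjoint, and each has weight at least $\rho^q$. So a call makes at most $\rho^{-q}$ recursive calls. The recursion has depth at most $\log_2n$, and hence contains $n^{O(q\log(1/\rho))}$ calls.

All the constants in these exponents are polynomially bounded in $r/\varepsilon$, as claimed.

*Proof of Theorem 1.1.* For $W=1,2,4,\dots$, simulate $W$ steps of each run whose parameters $r$, $1/\varepsilon$ and $L$ are at most $W$. Stop at the first answer. It is correct by Theorem 3.2. Some run always answers, because for $L>n$ only the small cases occur.

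For the time bound, we may assume that $1/\varepsilon$ is an integer. Otherwise, thin $Z$ at random to rate $1/\lceil1/\varepsilon\rceil$, which keeps every admissible graph admissible. Take $L=\lceil\ln(n/\phi)\rceil$. By Lemma 3.1, $Z$ is typical with probability at least $1-\phi$. In that event, Theorem 3.3 shows that the run with these parameters answers on every admissible $G$. It takes at most $e^{K_1L}$ steps, and the simulation has polynomial overhead. $\square$

## 4 Limits of the Guarantee.

This section examines two features of Theorem 1.1: the choice of objective, and the dependence on $\varepsilon$. Neither lower bound needs more than a single planted biclique.

### 4.1 The Objective Function.

The planted clique conjecture concerns the random graph $G(m,1/2)$ and the same graph with a clique planted on $\lceil m^{1/2-\eta}\rceil$ random vertices. It asserts that, for every fixed $\eta\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes them with probability $1-o(1)$.

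**THEOREM 4.1.** *Fix $\kappa>0$ and let $\mu_\kappa(I,J)=|I||J|\min(|I|,|J|)^\kappa$. Under the planted clique conjecture, no polynomial-time algorithm maximizes $\mu_\kappa$ with probability $1-o(1)$ in the model of Definition 3. This holds even when $F$ is a single biclique, $\varepsilon=1/2$, and the adversary deletes nothing.*

*Proof.* Choose $\eta>0$ with $(2+\kappa)(1/2-\eta)>1$. Split the $m$ vertices into two halves and keep the edges between them.

In the planted case we obtain an instance of the model. With high probability each half contains a third of the clique, so the optimum is $m^{1+\Omega(1)}$.

In the unplanted case, put $x=\lceil3\log_2m\rceil$. The expected number of copies of $K_{x,x}$ is at most $m^{2x}2^{-x^2}=o(1)$. With high probability, every biclique thus has value at most $mx^{1+\kappa}$.

Running the algorithm for its allotted time and evaluating its output distinguishes the two cases. $\square$

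### 4.2 The Amount of Noise.

The randomized Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential-time bounded-error algorithm. It excludes time $f(k)v^{o(k)}$ for $k$-CLIQUE on $v$ vertices, for every computable $f$ [9].

**THEOREM 4.2.** *Under randomized ETH, no algorithm finds a maximum edge biclique in the model of Definition 3 with probability at least $2/3$ in time $f(\varepsilon)n^{o(1/\varepsilon)}$, for any computable $f$. This holds even for $F=\emptyset$.*

*Proof.* Let $H$ be a graph on $v$ vertices, and let $k\ge2$. By adding isolated vertices, assume that $v$ is large in terms of $k$.

Use the vertices of $H$ as columns. For each edge of $H$, create a row whose only zeros are its endpoints. For each vertex $u$, create $v-\deg_H(u)$ rows whose only zero is $u$. The number $m_0$ of rows lies between $v^2/2$ and $v^2$. A column set $J$ has $m_0-v|J|+e(J)$ common neighbors, where $e(J)$ counts the edges of $H$ inside $J$.

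Take $v^5$ copies of each row, and delete each edge independently with probability $\varepsilon=2/(2k+1)$. The resulting graph $G$ is an instance of the model with $F=\emptyset$. By Hoeffding's inequality, with probability at least $1-2^{v+1}e^{-2v}$, every $|N_G(J)|$ is within $v^4$ of its mean. Writing $\psi(x)=x(1-\varepsilon)^x$, we then have, for all $J$,

$$
\left|\,\frac{|J|\,|N_G(J)|}{v^5}-\psi(|J|)\big(m_0-v|J|+e(J)\big)\right|\le\frac{|J|}v.
$$

The ratio $\psi(x+1)/\psi(x)$ exceeds one for $1\le x<k$ and is below one for $x\ge k$. So $\psi(x)\le\psi(k)-\beta$ for all integers $x\ge0$ other than $k$, where $\beta>0$ depends only on $k$.

After division by $v^5$, the sets with $|J|\ne k$ have value at most $(\psi(k)-\beta)m_0+1$. The sets with $|J|=k$ have value at least $\psi(k)(m_0-vk)-1$. For large $v$, an optimum therefore has exactly $k$ columns. Since $\psi(k)>2k/v$, it maximizes $e(J)$ among all $k$-sets, and so reveals whether $H$ has a $k$-clique.

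As $n=O(v^7)$, the supposed algorithm would solve $k$-CLIQUE with bounded error in time $f'(k)v^{o(k)}$, for a computable $f'$. $\square$

## 5 Discussion, Conclusions and Future Work.

For fixed breadth and fixed $\varepsilon$, the maximum edge biclique of a semirandom graph can be found exactly in polynomial time, with high probability and with no size threshold. The proof uses the optimality of the biclique three times. It bounds the window produced by a seed, it bounds the common neighborhoods in the planted graph, and it limits how many vertices can nearly extend a solution. Theorem 4.1 indicates that this is particular to the edge objective, since an arbitrarily small polynomial reward for balance brings back the planted clique barrier.

The result is one of complexity. The exponent $K$ is very large, and we make no claim about practical speed or about the simpler algorithm of [28]. Two questions remain. Can the exponent be reduced to $O(1/\varepsilon)$ for fixed $r$, matching Theorem 4.2? And does the theorem survive when $F$ is chosen after the noise is revealed?
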